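# The Information Bottleneck and the Privacy Funnel Are Universal Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for the information bottleneck (IB) and the privacy funnel (PF) are designed in the hope that objectives built from entropies behave better than general non-convex functions. We prove that in the worst case they do not. At every trade-off parameter, the landscape of any polynomial of fixed degree can be embedded efficiently in an IB Lagrangian and in a PF Lagrangian, for all representation alphabets at once. We then settle three questions for both problems. Descending from a given encoder to an approximately stationary one is PLS-complete, so no solver converges linearly with polynomially bounded constants unless PLS is solvable in polynomial time. Comparing the global optimum with a threshold is complete for the existential theory of the reals. Finally, every minimum of finite multiplicity occurs at an optimal binary encoder. In particular, the Kurdyka-Łojasiewicz exponent can be arbitrarily close to one, and Douglas-Rachford and Blahut-Arimoto solvers need not have a local linear rate.

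## I. Introduction

Representation learning and data privacy lead to the same computation: choose a randomized encoding that balances two mutual informations. The objective is non-convex, but it has a special form, a signed sum of three entropies tied by a Markov chain. We ask whether a solver can exploit this form.

### A. Information Bottleneck and Privacy Funnel

Let $p(x,y)$ be a finite source with $p(x)>0$ and channel $W(y|x)=p(y|x)$. An encoder $u=p(z|x)$ with $N_z$ symbols defines a Markov chain $Y\to X\to Z$. The IB [2] minimizes $\gamma I(X;Z)-I(Y;Z)$ with $0<\gamma<1$. The PF [3] minimizes $\beta I(Y;Z)-I(X;Z)$ with $\beta>1$. Setting $\gamma=1/\beta$ and dropping a positive factor, we write both as

$$\mathcal L=s\,[\gamma I(X;Z)-I(Y;Z)],\qquad s=+1\ \text{(IB)},\quad s=-1\ \text{(PF)}.\tag{1}$$

### B. IB and PF Solvers

The standard IB solver is the Blahut-Arimoto (BA) iteration of [2]. Huang, El Gamal and El Gamal [1] placed IB and PF in one class of Markovian Lagrangians and applied Douglas-Rachford splitting (DRS) to it. Their aim was linear convergence to a stationary point. They argued that the Kurdyka-Łojasiewicz (KŁ) exponent equals $1/2$, which yields a linear rate [4]. A recent analysis of a related problem gives rates in terms of this exponent [5], and BA is known to slow down near phase transitions [6].

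Bruno and Vaccaro [7] recently proved that the global IB and PF values are NP-hard to compute, even to inverse-polynomial accuracy. This leaves the exact complexity open. It also does not constrain the solvers above, which seek only stationary points.

### C. Contributions

We embed arbitrary polynomial landscapes in (1) and use the construction to determine the complexity and the local geometry of both problems. Table I summarizes the results.

**Table I. Summary of results**

| Reference | Question | Result | $N_z$ |
|---|---|---|---|
| Huang et al. [1] | Local geometry | KŁ exponent $1/2$ (asserted) | fixed |
| Bruno and Vaccaro [7] | Global value | NP-hard | unrestricted |
| Theorem 2 | Stationary point | PLS-complete | any $N_z\ge2$ |
| Theorem 3 | Global value | $\exists\mathbb R$-complete | any $N_z\ge2$ |
| Theorem 4 | Local geometry | Every exponent $1-1/d$, $d\ge4$ even | $2$ |

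The last row contradicts the first. The argument in [1] uses, near a stationary point, a gradient lower bound that holds only near non-stationary points [8, Lemma 2.1].

Several ingredients are borrowed. The description of encoders by posteriors is from [9]. Our IB channel uses the link between IB and multinomial mixtures [10], and [7] uses a degree-two channel of this kind. Universality theorems go back to Mnëv [11], and the closest one is Shitov's, for nonnegative matrix factorization [12]. The PLS reduction starts from a theorem of Hollender and Zampetakis [13] and encodes circuit gates by penalties, as in [14]. Repeated squaring in $\exists\mathbb R$ reductions is standard [15]. The main new steps are the PF construction and a two-well argument that controls all alphabet sizes simultaneously.

## II. Problem Formulation

The Markovian Lagrangians of [1] are

$$\mathcal L=\rho_zH(Z)+\rho_{z|x}H(Z|X)+\rho_{z|y}H(Z|Y).\tag{2}$$

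Problem (1) has coefficients $s(\gamma-1,-\gamma,1)$. Logarithms are natural.

### A. Scores and Posteriors

When $p(z|x)>0$, define the *score*

$$S(x,z)=-\rho_z\log p(z)-\rho_{z|x}\log p(z|x)-\rho_{z|y}\sum_yW(y|x)\log p(z|y).$$

Then $\mathcal L=\sum_{x,z}p(x)p(z|x)S(x,z)$, and $\partial\mathcal L/\partial p(z|x)=p(x)[S(x,z)+\text{const}]$.

**Definition 1.** An encoder is *$\epsilon$-stationary* if $|S(x,z)-S(x,z')|\le\epsilon$ whenever $p(z|x)\ge\epsilon$ and $p(z'|x)\ge\epsilon$.

No condition is placed on small entries, which makes our lower bounds stronger.

Let $\Delta$ be the probability simplex on $\mathcal X$. An encoder is equivalent to weights $w_z=p(z)$ and posteriors $q_z\in\Delta$ with $\sum_zw_zq_z=p_X$. For (1),

$$\mathcal L=\sum_zw_z\Psi(q_z)-\Psi(p_X),\qquad\Psi(q)=s[H(qW)-\gamma H(q)].\tag{3}$$

Adding an affine function to $\Psi$ does not change $\mathcal L$. For a positive posterior, $S(\cdot,z)=\nabla\Psi(q_z)-\nabla\Psi(p_X)$.

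### B. The Computational Problems

Numerical inputs are rational and written in binary, except that $N_z$ is unary.

- **Descent.** Given a source, an encoder $u^0$ and $\epsilon>0$, find an $\epsilon$-stationary encoder $u$ on the same alphabet with $\mathcal L(u)\le\mathcal L(u^0)+\epsilon$.
- **Threshold.** Given a source, $N_z$ and $\theta$, decide whether $\min\mathcal L<\theta\log2$.

The value condition in Descent is necessary, because the uniform encoder is always stationary. A descent method that needs $\mathrm{poly}(\text{input length})\cdot\log(1/\epsilon)$ polynomial-time iterations solves Descent in polynomial time.

PLS is the class of polynomial local search problems [16]. The class $\exists\mathbb R$ consists of the problems reducible to solvability of polynomial equations and inequalities over the reals, and it contains NP [15].

## III. Main Results

**Theorem 1.** *Fix $s$, a rational $\gamma\in(0,1)$ and an even $d\ge4$. Let $F(\xi)=\|\xi\|^d+f(\xi)$, where $f$ is a rational polynomial on $\mathbb R^n$ of degree less than $d$ with $f(0)=0$. Given $f$ and $\eta>0$, one can compute in polynomial time a rational source, an affine map $\Xi:\Delta\to\mathbb R^n$, and numbers $\mathcal L_0$, $\lambda>0$, $\epsilon_0>0$ with the following properties. Put $\tilde{\mathcal L}=(\mathcal L-\mathcal L_0)/\lambda$. For every $N_z\ge2$:*

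*(a) If $F(\xi)\le1$, some strictly positive encoder has $|\tilde{\mathcal L}-F(\xi)|\le\eta$. For rational $\xi$ it is computable in polynomial time.*

*(b) Every encoder $u$ with $\tilde{\mathcal L}(u)\le1$ has a symbol $z$ such that $\xi=\Xi(q_z)$ satisfies $F(\xi)\le\tilde{\mathcal L}(u)+\eta$. If $u$ is $(\epsilon_0/N_z)$-stationary, then also $\|\nabla F(\xi)\|\le\eta$.*

The term $\|\xi\|^d$ only confines the search. Scaling $f$ makes it negligible on any given ball.

*Proof sketch.* We build a channel whose potential $\Psi$ follows a prescribed polynomial along a valley. We choose that polynomial to have one ordinary well and one tiny well shaped like $F$. The prior forces a small, nearly fixed weight into the tiny well. The ordinary well absorbs the constraint $\sum_z w_zq_z=p_X$ at negligible cost, so each posterior in the tiny well moves freely in the landscape $F$. Appendices A–C give the full proof.

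**Theorem 2.** *Descent is in PLS for every Lagrangian (2) with rational coefficients. For IB and for PF, at every fixed rational $\gamma\in(0,1)$, it is PLS-complete. This holds for $N_z=2$, for $N_z=|\mathcal X|+1$, and for every other polynomially bounded choice $N_z\ge2$.*

*Proof sketch.* We turn a hard function of two variables into a sextic polynomial in many variables and apply Theorem 1. See Appendix D.

**Theorem 3.** *Threshold is in $\exists\mathbb R$ for every Lagrangian (2) with rational coefficients. For IB and for PF, with $\gamma$ and $N_z$ as in Theorem 2, it is $\exists\mathbb R$-complete, already for $\theta=0$.*

*Proof sketch.* The stationarity equations become algebraic after exponentiation. Conversely, our channels reproduce the sign of a quartic form exactly. See Appendix E.

Thus, for both computational problems, the whole class (2) reduces in polynomial time to IB alone and to PF alone.

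**Theorem 4.** *Fix $s$ and $\gamma\in(0,1)$. Let $f_0\ge0$ be a polynomial with $f_0(0)=0$, and let $d\ge4$ be even and larger than its degree. There is a source for which, with $N_z=2$, the minimizer $u^*$ is strictly positive and unique up to relabeling. In analytic coordinates $(\xi,v)$ centered at $u^*$,*

$$\mathcal L=\mathcal L(u^*)+\lambda\big[f_0(\xi)+R(\xi)+\|v\|^2\big],$$

*where $\lambda>0$ and $R$ is analytic with $\frac12\|\xi\|^d\le R(\xi)\le2\|\xi\|^d$.*

*Proof sketch.* For two symbols the rescaled Lagrangian depends analytically on all parameters. The implicit function theorem removes the error in its Taylor expansion. See Appendix F.

A critical point of finite multiplicity is determined, up to a change of coordinates, by a finite Taylor polynomial [17]. At a minimum, adding a large multiple of a high even power of $\|\xi\|$ makes that polynomial globally nonnegative. So Theorem 4 realizes every such minimum, up to a positive factor and added squares.

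## IV. Applications

### A. Solvers for IB and PF

The KŁ exponent at $u^*$ is the least $\theta$ for which $|\mathcal L-\mathcal L(u^*)|^\theta=O(\|\nabla\mathcal L\|)$ nearby. Consider solvers that produce points $v^k$ and merit values $V^k$ with

$$v^0=Ku^0,\quad V^0=\mathcal L(u^0),\quad V^k\ge\min\mathcal L,\quad V^k-V^{k+1}\ge a\|v^{k+1}-v^k\|^2,\tag{4}$$

where $K$ is an injective linear map and $a>0$.

**Corollary 1.** *For every $s$, $\gamma$ and even $d\ge4$, there is a source with $|\mathcal X|,|\mathcal Y|=O(d)$ whose optimal binary encoder $u^*$ has KŁ exponent exactly $1-1/d$. For all small $r$, there is a start with $\|v^0-Ku^*\|=r$ from which every solver satisfying (4) needs $\Omega(ar^{2-d})$ iterations to halve this distance.*

*Proof.* Apply Theorem 4 with $n=1$ and $f_0=0$. The sizes follow from Lemma 1 and Appendix B. The normal form is equivalent to $\xi^d+\|v\|^2$, whose exponent is $1-1/d$. Start on its $\xi$-axis, where $\mathcal L(u^0)-\min\mathcal L=O(r^d)$. Then (4) and Cauchy-Schwarz give $\|v^k-v^0\|^2=O(kr^d/a)$. ∎

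BA satisfies (4) with $K=I$, by Pinsker's inequality.

For DRS, write $\mathcal L(u)=\mathcal L_1(Ku)+\mathcal L_2(u)$, where $v=Ku$ is the block containing $p_{z|y}$. Our channels have an output revealing each letter, so $K$ is injective. Under the infimality assumption of [1], $\mathcal L_1$ is $\ell$-smooth for some $\ell$. Let the dual step follow the update of this block, as in Solver II for IB and Solver I for PF, and start from $\nu^0=-\nabla\mathcal L_1(v^0)$. Then $\nu^k=-\nabla\mathcal L_1(v^k)$ throughout.

For penalty $c\ge\ell$, the augmented Lagrangian is therefore at least $\min\mathcal L$. For relaxation $0<\alpha<2$ and large $c$, the sufficient decrease estimate of [1] (see also [18]) gives (4) with

$$a=c\left(\frac1\alpha-\frac12\right)-\frac\ell2-\frac{\ell^2}{\alpha c}>0.$$

Hence these solvers have no linear rate valid on a neighborhood of the optimum.

### B. The Information Plane

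The initial slope of the IB curve is the strong data-processing constant $\sup I(Y;Z)/I(X;Z)$ [19]. The initial slope of the PF curve is the corresponding infimum [20]. Theorem 3 with $\theta=0$ gives the following.

**Corollary 2.** *For each fixed rational $\gamma\in(0,1)$, it is $\exists\mathbb R$-complete to decide whether the strong data-processing constant exceeds $\gamma$. The same holds for deciding whether the initial PF slope is below $\gamma$.*

For IB we can also prescribe the solution set exactly.

**Corollary 3.** *Fix $\gamma\in(0,1)$. Every nonempty compact real algebraic set $V$ is analytically isomorphic to the set of posteriors used by optimal IB encoders of some source, with $N_z=|\mathcal X|+1$.*

*Proof.* Scale $V$ into the unit ball and write it as the zero set of a sum of squares $g$. Lemma 2 gives a potential $\psi\ge0$ with zero set $\sigma(V)$. Choose $p_X$ in the relative interior of the convex hull of $\sigma(V)$. By (3), an encoder is optimal exactly when its posteriors lie in $\sigma(V)$. By Carathéodory's theorem, every point of $\sigma(V)$ is used. ∎

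## V. Conclusions

The Markovian entropy structure gives no worst-case advantage over general polynomial optimization, either locally or globally. Enlarging the representation alphabet does not remove the hardness.

The results have limits. The hard sources depend on $\gamma$, and the hardness concerns exact or high-precision computation. Theorem 2 uses symbols of exponentially small weight, and Theorem 4 concerns binary encoders. Linear convergence on restricted classes of sources remains possible.

## Appendix A: Preliminaries

Degrees and $\gamma$ are fixed. The letter $C$ denotes a bound that may change from line to line and is at most $2^{\mathrm{poly}}$ in the length of the polynomial or instance being encoded. The same applies to constants in $O(\cdot)$. These bounds never depend on $N_z$, on the scale $\delta$ below, or on a parameter that remains to be chosen. So every parameter chosen "small" or "large" has polynomial bit length. Derivatives on $\Delta$ are taken in its affine hull. Put $\Phi(a)=a\log a$.

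**Definition 2.** A function on $\Delta$ is *$s$-admissible* if it has the form

$$\psi(q)=s\Big[\sum_xc_x\Phi(q_x)-\sum_j\Phi(r_j(q))\Big]+\text{affine},$$

where the $c_x$ are real, the $r_j$ are affine and nonnegative on $\Delta$, and $B=\sum_jr_j(q)-\sum_xc_xq_x$ is constant.

**Lemma 1.** *If $\psi$ is $s$-admissible and $\tau>0$ is small, some channel has $\Psi=\tau\psi+\text{affine}$.*

*Proof.* Take $\tau|c_x|\le\gamma/2$ and $\tau|B|\le(1-\gamma)/2$. The affine functions

$$\tau r_j(q),\qquad(\gamma-\tau c_x)q_x,\qquad1-\gamma-\tau B$$

are nonnegative and sum to one, so they are the output probabilities of a channel. Substitute them in (3) and use $\Phi(ab)=a\Phi(b)+b\Phi(a)$. ∎

**Lemma 2.** *Fix $s$ and an even $m\ge6$, and put $D=m+2$ and $t^0=(1,0,\dots,0)\in\mathbb R^n$. Let $\varrho(t)$ be either $\|t\|^m$ or $\|t\|^m\|t-t^0\|^2$. Given a coefficient bound, there is a simplex $\Delta$ of polynomial size and an affine map $T:\Delta\to\mathbb R^n$ with the following property.*

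*For each polynomial $g$ of degree at most $D$ obeying the bound, there are an $s$-admissible $\psi$ and a map $\sigma:\{\|t\|\le2\}\to\Delta$ with $T\circ\sigma=\mathrm{id}$ such that, for $G=\psi\circ\sigma$:*

- *(R1) $\psi(q)\ge g(Tq)$ on $\Delta$.*
- *(R2) $G\le g+C(g^2+\|\nabla g\|^2+\varrho)$. For $s=+1$ the term $\varrho$ may be omitted.*
- *(R3) If $t=Tq$ and $\|t\|\le2$, then $\psi(q)\ge G(t)+\|q-\sigma(t)\|^2/C$.*
- *(R4) The entries of $\sigma$ are at least $1/C$. The map $\sigma$, and $\psi$ within distance $1/C$ of its image, are analytic jointly in their argument and $g$. Their derivatives up to order $m$ are bounded by $C$.*

*For rational $g$, all data can be computed to any precision in polynomial time. If also $\varrho=\|t\|^m$ and $\nabla g(0)=0$, then $c_x$, $r_j$ and $\sigma(0)$ are rational and exactly computable.*

We call the sets $\{q:Tq=t\}$ *fibers*.

## Appendix B: Proof of Lemma 2

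### A. Information Bottleneck

The letters are the vectors $\alpha\in\mathbb N^{n+1}$ with sum $D$. Put

$$r(t)=\frac1{n+1}\Big(1-\frac{\sum_jt_j}{4n},\,1+\frac{t_1}{4n},\dots,1+\frac{t_n}{4n}\Big),\qquad B_\alpha(t)=\binom D\alpha r(t)^\alpha.$$

Define $T$ by $r(Tq)=\sum_\alpha q_\alpha\alpha/D$. Then $\sum_\alpha B_\alpha=1$ and $T(B(t))=t$. Also $B_\alpha(t)\ge1/C$ for $\|t\|\le2$.

The Bernstein polynomials $B_\alpha$ form a basis, so $g=\sum_\alpha g_\alpha B_\alpha$ with $|g_\alpha|\le C$. For a small rational $\kappa>0$, set $\nu_\alpha=1-\kappa g_\alpha$ and

$$\kappa\psi(q)=\sum_\alpha q_\alpha\log\frac{q_\alpha}{\nu_\alpha B_\alpha(Tq)}=\sum_\alpha\Phi(q_\alpha)-\sum_j\Phi\big(Dr_j(Tq)\big)+\text{affine}.$$

Thus $\psi$ is $(+1)$-admissible. With $t=Tq$, the vector $\pi_\alpha(t)=\nu_\alpha B_\alpha(t)/(1-\kappa g(t))$ is a distribution, and

$$\kappa\psi(q)=D_{KL}(q\,\|\,\pi(t))-\log(1-\kappa g(t)).\tag{5}$$

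This gives (R1).

Let $\sigma(t)$ minimize $\psi$ on the fiber over $t$. Comparison with $B(t)$ gives $D_{KL}(\sigma(t)\|B(t))\le C\kappa$. So for small $\kappa$, the entries of $\sigma(t)$ are at least $1/C$. On a fiber, the Hessian of $\kappa\psi$ is $\mathrm{diag}(1/q)\succeq I$. This gives (R3), and implicit differentiation gives (R4). Newton's method from $B(t)$ computes $\sigma(t)$.

For (R2), let $\bar t=T(\pi(t))$, $r=r(t)$ and $\bar r=r(\bar t)$. Differentiate $\sum_\alpha\nu_\alpha B_\alpha=1-\kappa g$ in the direction $\bar t-t$:

$$D\sum_j\frac{(\bar r_j-r_j)^2}{r_j}=-\frac{\kappa\langle\nabla g(t),\bar t-t\rangle}{1-\kappa g(t)}.$$

Hence $\|\bar t-t\|\le C\kappa\|\nabla g(t)\|$. The point $\pi(t)+B(t)-B(\bar t)$ is positive for small $\kappa$, lies in the fiber over $t$, and is within $C\kappa\|\nabla g(t)\|$ of $\pi(t)$. Inserting it in (5) proves (R2).

If $\nabla g(0)=0$, then $\sigma(0)=\pi(0)$, which is rational.

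### B. Privacy Funnel

For $s=-1$, concave terms may involve only single letters. To obtain a concave function of a linear form, we introduce a letter that tracks the form.

*Coordinates.* Take letters $1,\dots,n$, one letter for each $b\in\mathcal B=\{b\in\mathbb N^n:\sum_jb_j\le D\}$, and one slack letter. Let $N$ be their total number. Define $t=Tq$ and $y_b$ by

$$q_j=\frac{1+t_j/(8n)}N,\qquad q_b=\frac{1+y_b}N.$$

On $\Delta$ we have $t\in U=\{\|t\|\le8n^2N\}$. Put $\ell_b=a\langle b,t\rangle$, with $a>0$ so small that $|\ell_b|\le1/(8N)$ on $U$. The tracking errors $e_b=y_b-\ell_b$ satisfy $|e_b|\le N$.

*Tracking.* Let $h(v)=\Phi(1+v)-v=\sum_{l\ge2}\frac{(-v)^l}{l(l-1)}$, and define

$$J(\ell,e)=h(\ell)-h(\ell+e)+\Lambda h\Big(\frac{-e}{2N}\Big)+(\Lambda+2N)\,h\Big(\frac e{2N}\Big).$$

We have $0\le h(v)\le v^2$, and $h''\ge2/3$ on $[-\frac12,\frac12]$. So for large $\Lambda$,

$$\partial_e^2J\ge2\ \text{ when }|e|\le\tfrac14,\qquad J\ge4e^2\ \text{ when }|e|\ge\tfrac14.$$

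Since $J(\ell,0)=0$, there is a unique minimizer $e(\ell)$. Its value $j(\ell)\le0$ satisfies

$$J(\ell,e)\ge j(\ell)+(e-e(\ell))^2.\tag{6}$$

Implicit differentiation of $\partial_eJ=0$ shows that $e(\ell)$ is analytic, with $C^m$ norm at most $C/\Lambda$. The same holds for $j$, because $j(0)=0$ and $j'=h'(\ell)-h'(\ell+e(\ell))$. Since $e(0)=0$, both have rational Taylor coefficients at $0$. Put $E(t)=\sum_bj(\ell_b)$.

*Approximating polynomials.* Let $P=\sum_{l\le D}P_l$ be a polynomial with homogeneous parts $P_l$. The set $\mathcal B$ is unisolvent for polynomials of degree at most $D$. So there are unique numbers $\mu_b$, linear in $P$, with

$$\sum_b\mu_b\langle b,t\rangle^l=(-a)^{-l}\,l(l-1)P_l(t),\qquad0\le l\le D.$$

They satisfy $|\mu_b|\le Ca^{-D}\|P\|$ and $\sum_b\mu_b\ell_b=0$. Define

$$AP=P_0+P_1+\sum_b\mu_bh(\ell_b).$$

The Taylor expansions of $AP$ and $P$ agree through degree $D$. Therefore $\|AP-P\|_{C^m(U)}\le Ca\|P\|$.

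*The potential.* Set

$$\kappa\psi(q)=(AP)(t)+\sum_bJ(\ell_b,e_b).$$

If all $|\mu_b|\le\frac12$, the only terms with negative coefficients are $-h(y_b)=-N\Phi(q_b)+\text{affine}$. A term $\alpha h(v)$ contributes $\alpha(1+v)$ to the sum $B$ of Definition 2. The non-constant contributions cancel within each $J$, and $\sum_b\mu_b\ell_b=0$. So $\psi$ is $(-1)$-admissible.

Define $\sigma(t)$ by $e_b=e(\ell_b)$. For $\|t\|\le2$ and large $\Lambda$, all its entries, including the slack, are at least $1/(2N)$. By (6), $\kappa\psi\ge AP+E$ on $\Delta$, with equality on $\sigma$. Properties (R3) and (R4) follow.

*Choice of $P$.* If $\varrho=\|t\|^m$, let $\Pi\zeta$ be the Taylor polynomial of $\zeta$ at $0$ of degree $m-1$. For the other $\varrho$, add $t_1^m$ times an affine function, chosen to match also the value and gradient at $t^0$. In both cases $\Pi$ is linear with norm at most $C$, and Taylor's theorem gives

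$$|\zeta-\Pi\zeta|\le C\|\zeta\|_{C^m(U)}\,\varrho\quad\text{on }U.$$

For small $a$, the linear equation

$$P+\Pi\zeta=\kappa(g+\varrho),\qquad\zeta=AP-P+E,$$

has a unique solution $P$. It is affine in $g$, and $\|P\|\le C(\kappa+1/\Lambda)$. Then

$$|AP+E-\kappa(g+\varrho)|=|\zeta-\Pi\zeta|\le C(a\kappa+1/\Lambda)\varrho.$$

Choose $a$ small, then $\kappa$ small, then $\Lambda$ large, so that the right side is at most $\kappa\varrho$ and $|\mu_b|\le\frac12$. We obtain $g\le(AP+E)/\kappa\le g+2\varrho$ on $U$, which proves (R1) and (R2).

The construction needs only linear algebra and one-dimensional convex minimization. If $\varrho=\|t\|^m$, then $P=\kappa(g+\varrho)-\Pi E$ is rational, and $\sigma(0)$ is uniform. ∎

## Appendix C: Proof of Theorem 1

*The source.* For small $\delta>0$, apply Lemma 2 with $m=d+2$, the second choice of $\varrho$, and

$$g(t)=\|t-t^0\|^2\,\delta^dF(t/\delta).$$

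The coefficients of $g$ are polynomials in $\delta$ and are bounded by $C$. Take the channel of Lemma 1, and put

$$q^0=\sigma(t^0),\quad q^*=\sigma(0),\quad\omega=\delta^{d-1},\quad p_X=(1-\omega)q^0+\omega q^*.$$

Set $\Xi=T/\delta$, $\mathcal L_0=-\tau\psi(p_X)$, $\lambda=\tau\omega\delta^d$ and $\epsilon_0=\delta^d$. By (3),

$$\omega\delta^d\,\tilde{\mathcal L}=\sum_zw_z\psi(q_z).\tag{7}$$

*The two wells.* Young's inequality gives $\delta^dF(t/\delta)\ge\frac12\|t\|^d-C\delta^d$. With (R1), (R3) and (R4), this yields

$$\psi(q)\ge\begin{cases}\|q-q^0\|^2/C,&\|Tq\|\ge\frac12,\\[2pt] \|q-q^*\|^d/C-C\delta^d,&\|Tq\|<\frac12.\end{cases}\tag{8}$$

By (R2) we have $\psi(q^0)=0$, and hence $\nabla\psi(q^0)=0$.

For $\|t\|\le C\delta$, (R1) and (R2) give $|G-g|\le C\delta^m$. The $m$-th derivatives of $G-g$ are bounded. Its Taylor polynomial of degree $m-1$ is therefore $O(\delta^m)$ on segments of length $\delta$, so $\|\nabla(G-g)\|\le C\delta^{m-1}$. Thus, for $\|\xi\|\le C$,

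$$G(\delta\xi)=\delta^d[F(\xi)+O(\delta)],\qquad\nabla G(\delta\xi)=\delta^{d-1}[\nabla F(\xi)+O(\delta)].\tag{9}$$

*Part (a).* If $F(\xi)\le1$, then $\|\xi\|\le C$. Give weight $\omega$ to $q=\sigma(\delta\xi)$ and weight $1-\omega$ to

$$q'=q^0-\frac{\omega}{1-\omega}(q-q^*).$$

Then $0\le\psi(q')\le C\omega^2\delta^2=C\omega\delta^{d+1}$. By (7) and (9), $\tilde{\mathcal L}=F(\xi)+O(\delta)$. For $N_z>2$, split a symbol into identical copies.

*Part (b): the weight of the tiny well.* Suppose $\vartheta=\tilde{\mathcal L}(u)\le2$. Call a symbol a *probe* if $\|Tq_z\|<\frac12$, and *background* otherwise. Let $w$ be the total probe weight, and put

$$M_0=\sum_{\text{background}}w_z\|q_z-q^0\|^2,\qquad M_1=\sum_{\text{probes}}w_z\|q_z-q^*\|^d.$$

By (7) and (8), $M_0+M_1\le C(\omega+w)\delta^d$. The barycenter constraint reads

$$(\omega-w)(q^*-q^0)=\sum_{\text{background}}w_z(q_z-q^0)+\sum_{\text{probes}}w_z(q_z-q^*).$$

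Since $\|q^*-q^0\|\ge1/C$ and $\delta^d=\omega\delta$, Hölder's inequality gives

$$|w-\omega|\le C\big(M_0^{1/2}+w^{1-1/d}M_1^{1/d}\big)\le C\sqrt\delta\,(\omega+w).$$

Consequently

$$w=\omega(1+O(\sqrt\delta)),\qquad M_0\le C\delta^{2d-1},\qquad\vartheta\ge-C.\tag{10}$$

*Part (b): the value.* Discard from (7) the background symbols, whose terms are nonnegative. Also discard the probes of weight below $\omega\sqrt\delta/N_z$. Their total weight is at most $\omega\sqrt\delta$, and each has $\psi\ge-C\delta^d$. Averaging over the rest gives a probe $z$ with

$$w_z\ge\omega\sqrt\delta/N_z,\qquad\psi(q_z)\le\delta^d(\vartheta+C\sqrt\delta).$$

By (8), $\|q_z-q^*\|\le C\delta$, so $\xi=\Xi(q_z)$ has norm at most $C$. By (R3) and (9), $F(\xi)\le\vartheta+C\sqrt\delta$.

*Part (b): the gradient.* Background symbols of weight at least $1/(4N_z)$ carry total weight at least $\frac12$. By (10), one of them, $z'$, lies within $C\delta^{d-1/2}$ of $q^0$. Hence $\|\nabla\psi(q_{z'})\|\le C\delta^{d-1/2}$.

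Both posteriors have entries at least $1/C$, so $p(z|x)$ and $p(z'|x)$ exceed $\epsilon_0/N_z$ for every $x$. Stationarity therefore gives $\|\nabla\psi(q_z)\|\le C\delta^{d-1/2}$.

By (R3) and (R4), $\psi$ is $(1/C)$-strongly convex on the fiber within distance $1/C$ of its minimizer $\sigma(\delta\xi)$. So $\|q_z-\sigma(\delta\xi)\|\le C\delta^{d-1/2}$. It follows that $\|\nabla G(\delta\xi)\|\le C\delta^{d-1/2}$, and (9) gives $\|\nabla F(\xi)\|\le C\sqrt\delta$.

*Rounding.* The positive entries of the source are at least $1/C$. Round them to a rational distribution with relative error $\delta^{2d}$. For any fixed encoder, the weights, posteriors and output distributions change by relative error $O(\delta^{2d})$. So $\mathcal L$ changes by $O(\delta^{2d})=O(\lambda\delta)$, uniformly in $N_z$. The scores of $z$ and $z'$ change by $O(\delta^{2d})$, and $\Xi(q_z)$ by $O(\delta^{2d-1})$.

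Round $\mathcal L_0$ and the encoder in (a) to the same precision. All estimates survive. Finally, choose $\delta$ with $C\sqrt\delta\le\min(\eta,1)$. ∎

## Appendix D: Proof of Theorem 2

### A. Membership

Use a grid of encoders that contains $u^0$ and has mesh $\mu$, a sufficiently small multiple of $\epsilon^2$. Compute score differences to within $\epsilon/4$. If two entries $p(z|x),p(z'|x)\ge\epsilon$ have computed difference above $3\epsilon/4$, move mass $\mu$ toward the lower score.

Along this move the second derivative of $\mathcal L$ is $O(p(x)/\epsilon)$, because $p(z)\ge p(x)p(z|x)$ and $p(z|y)\ge p(x|y)p(z|x)$. So $\mathcal L$ falls by at least $p(x)\mu\epsilon/4$. Take as cost the value of $\mathcal L$ computed to within $\min_xp(x)\mu\epsilon/16$, and allow only encoders of cost at most that of $u^0$. Every local optimum solves Descent.

### B. Hardness

We use the following theorem [13]. *Let $\phi:\mathbb R^2\to\mathbb R$ be bounded by $B$ and have $B$-Lipschitz gradient, with $\phi$ and $\nabla\phi$ given by polynomial-time evaluators. Given $\epsilon$ in binary, finding $v$ with $\|\nabla\phi(v)\|\le\epsilon$ is PLS-hard.*

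A *circuit* is a sequence of gates, each a rational polynomial of degree at most two in the inputs and earlier gates. It is *bounded* on a square if all gate values there are at most $C$. Induction over the gates shows that a bounded circuit of polynomial size tolerates additive gate errors of size $1/C$. Its first and second derivatives in the inputs and errors are then at most $C$.

**Lemma 3.** *Given $\phi$, a square and $\epsilon$, one can construct in polynomial time a bounded circuit whose output $\hat\phi$ satisfies $\|\hat\phi-\phi\|_{C^1}\le\epsilon/2$ on the square.*

*Proof.* Rescale the square to $[0,\frac12]^2$ and let $N=2^k$. For each $o\in\{0,\frac12\}^2$, the values $\lfloor Nv_i+o_i\rfloor$ define a grid of cells. Call $v$ *safe for $o$* if both numbers $Nv_i+o_i$ are at least $\frac16$ from the integers.

*A polynomial step function.* Let $\varsigma_j$ be the $j$-fold iterate of $3a^2-2a^3$. It preserves $[0,1]$ and satisfies

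$$\varsigma_j(1-a)=1-\varsigma_j(a),\qquad|\varsigma_j'|\le(3/2)^j,\qquad\varsigma_j(a)\le a\ \text{ for }a\le\tfrac12.$$

On $[0,\frac14]$ we have $3\varsigma_j\le(3/4)^{2^j}$ and $\varsigma_j'\le2^j(3/4)^{2^j-1}$. On $[\frac14,\frac12]$, one iteration multiplies the distance from $\frac12$ by at least $11/8$. So a number of iterations proportional to $k+\log b$ approximates the step function within $2^{-b}$ in $C^1$ on $|a-\frac12|\ge1/(12N)$.

*Reading the cell.* Starting from $a_0=v_i+o_i/N$, compute $d_l=\varsigma_j(a_l)$ and $a_{l+1}=2a_l-d_l$ for $l<k$. All values stay in $[0,1]$. At a safe point the exact doubling orbit stays at least $1/(6N)$ from $\frac12$. For $b\ge2k+4$, induction shows that the $d_l$ are within $2^{-b}$ of the binary digits of $a_0$, with derivatives at most $3^k2^{-b}$.

From these digits, a Boolean circuit computes an affine function that matches $\phi$ on the cell to within $C/N^2$, and its gradient to within $C/N$. Replace NOT by $1-a$ and AND by multiplication. For a large enough polynomial $b$, we obtain a bounded circuit $\phi_o$ with the same estimates at safe points. Everywhere, $\|\phi_o-\phi\|_{C^1}\le2^P$, where $P\ge k$ is polynomial in $k$ and the input length.

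*Gluing.* The weights

$$\chi_o(v)=\prod_{i=1}^2\varsigma_{j'}\big(\sin^2\pi(Nv_i+o_i)\big)$$

sum to one. Take $2^{j'}$ comparable to a large absolute multiple of $P$. Then $\|\nabla\chi_o\|=O(PN)$ everywhere. At points unsafe for $o$, both $\chi_o$ and its gradient are $O(PN2^{-4P})$. Hence $\hat\phi=\sum_o\chi_o\phi_o$ is within $CP/N$ of $\phi$ in $C^1$. A polynomial $k$ makes this at most $\epsilon/4$ in the original coordinates.

Finally, $\sin^2\pi Nv_i$ is the $k$-fold iterate of $a\mapsto4a(1-a)$ at $\sin^2\pi v_i$. Replace $\sin^2\pi v_i$ by a rational polynomial that is accurate enough in $C^1$. Polynomial degree suffices, by the tolerance to gate errors. ∎

We now build the polynomial. Assume $\epsilon\le1$ and, after shifting $\phi$ and enlarging $B$, that $2\le\phi\le B$. Put $K=(B+1)^2+2$ and $R=8K/\epsilon$. Apply Lemma 3 on $[-R,R]^2$.

Introduce a variable $y_i$ for each gate. Let $e_i$ be $y_i$ minus the polynomial defining that gate, and set

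$$F_0(v,y)=\Lambda\sum_ie_i^2+y_{\rm out}^2+K\|v\|^2/R^2.$$

For a given $\Lambda$, take $v=0$ and round the gate values finely. This gives a rational point $\xi^0$ with $F_0(\xi^0)\le K-1$. For $\Omega\ge1$, define

$$F(\xi)=\|\xi\|^6+\Omega\,[F_0(\xi^0+\xi)-F_0(\xi^0)].$$

Suppose $F(\xi)\le1$ and $\|\nabla F(\xi)\|\le1$, and write $(v,y)=\xi^0+\xi$. Then $F_0\le K$, so $\|v\|\le R$ and $\|e\|\le\sqrt{K/\Lambda}$. For large $\Lambda$ this gives $\|\xi\|\le C$, and hence $\|\nabla F_0\|\le C/\Omega$.

The gate equations are triangular, so $(v,e)$ is a coordinate system. Differentiating $F_0$ in $v$ at fixed $e$ gives

$$2\hat\phi(v)\|\nabla\hat\phi(v)\|\le2K/R+C/\sqrt\Lambda+C/\Omega\le\epsilon$$

for large $\Lambda$ and $\Omega$. Since $\hat\phi\ge1$, we get $\|\nabla\phi(v)\|\le\epsilon$.

Apply Theorem 1 to $F$ with $d=6$ and $\eta=\frac13$. Let $u^0$ be the encoder that part (a) gives for $\xi=0$, and run Descent with tolerance $\min(\epsilon_0/N_z,\lambda/3)$. Any solution has $\tilde{\mathcal L}\le\frac23$. By part (b), one of its symbols yields $\xi$ with $F(\xi)\le1$ and $\|\nabla F(\xi)\|\le1$. We find that symbol by trying them all. ∎

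## Appendix E: Proof of Theorem 3

### A. Membership

A minimizer exists, and $\mathcal L$ is smooth on the set of encoders with the same support. So at a minimizer, $S(x,z)$ takes one value $\log\mu_x$ over all $z$ with $p(z|x)>0$. Any encoder with this property has $\mathcal L=\sum_xp(x)\log\mu_x$.

The answer is therefore yes exactly when there are an encoder and numbers $\mu_x>0$ such that $\prod_x\mu_x^{p(x)}<2^\theta$ and, for each $(x,z)$, either $p(z|x)=0$ or

$$\mu_x\,p(z)^{\rho_z}\,p(z|x)^{\rho_{z|x}}\prod_{y:W(y|x)>0}p(z|y)^{\rho_{z|y}W(y|x)}=1.$$

Clear the denominators of the exponents and express the powers by repeated squaring. This gives an existential formula of polynomial length.

### B. Hardness

*A quartic form.* It is $\exists\mathbb R$-hard to decide whether integer quadratics have a common zero in the unit ball [21]. Add a slack variable and the equation of the unit sphere, and let $H$ be the sum of the squares of all equations. A positive minimum of a fixed-degree integer polynomial on a ball is at least $2^{-2^N}$, with $N$ polynomial in its length [22]. Also $H\ge1$ outside the ball of radius $2$. So either $H$ has a zero or $H\ge2^{-2^N}$ everywhere.

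In new variables $y_0,\dots,y_N,y'$, put

$$e_0=y_0-\tfrac14,\qquad e_i=y_i-y_{i-1}^2\ \ (1\le i\le N),\qquad e_{N+1}=y'^2+\sum_iy_i^2-1.$$

Let $E=\max_i|e_i|$ and $\bar y_i=4^{-2^i}$. If $E\le\frac1{16}$, induction gives $|y_i-\bar y_i|\le4E$, so $y_N^2\le32E^2+2\bar y_N^2$. Otherwise $y_N^2\le1+E\le272E^2$.

Therefore $H'=272\sum_ie_i^2-y_N^2$ is at least $-2\bar y_N^2\ge-2^{-2^N}$. It is negative where all $e_i$ vanish. Thus $H+H'$ takes a negative value exactly when $H$ has a zero. The same holds for its homogenization $g$, a quartic form.

*The source.* Apply Lemma 2 to $g$ with $\varrho=\|t\|^6$. Take the channel of Lemma 1 and $p_X=\sigma(0)$. This source is rational. We have $G=g+O(\|t\|^6)$, which with (R3) gives $\psi(p_X)=0$ and $\nabla\psi(p_X)=0$. So $\mathcal L=\tau\sum_zw_z\psi(q_z)$.

If $g\ge0$, then (R1) gives $\mathcal L\ge0$ for every encoder. If $g$ takes a negative value, then by homogeneity $\psi(q)<0$ for some $q=\sigma(t)$ with $t$ small. Give $q$ weight $w$, and give the remaining weight to $(p_X-wq)/(1-w)$. This binary encoder has $\mathcal L=\tau w\psi(q)+O(w^2)<0$ for small $w$. ∎

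## Appendix F: Proof of Theorem 4

Use the source of Appendix C without rounding. Let $f$ vary near $f_0$ among polynomials of degree less than $d$ with $f(0)=0$, and write $\delta=\mu^2$. Parametrize a binary encoder by the weight and posterior of its probe:

$$w=\omega(1+\mu v_0),\qquad q=\sigma(\delta\xi)+\delta^{d/2}v_1,$$

where $v_1$ is tangent to the fibers. For $\mu>0$, the variables $\xi$ and $v=(v_0,v_1)$ are analytic coordinates. By (8), (10) and (R3), every binary encoder with $\tilde{\mathcal L}\le1$ has this form after relabeling, with $\xi$ and $v$ in fixed balls. The other posterior is

$$q'=q^0-\frac{\omega\mu v_0(q^*-q^0)+w(q-q^*)}{1-w}=q^0-\omega\mu\,[v_0(q^*-q^0)+O(\mu)].$$

Expand (7), using (9) and $\omega^2\mu^2=\omega\delta^d$. Locally uniformly,

$$\tilde{\mathcal L}=f(\xi)+\|\xi\|^d+Q(v)+O(\mu),$$

$$Q(v)=\tfrac12\nabla^2\psi(q^*)[v_1,v_1]+\tfrac12v_0^2\,\nabla^2\psi(q^0)[q^*-q^0,q^*-q^0].$$

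Here $Q$ is evaluated at $\delta=0$. It is positive definite by (R3) and (8).

The right side of (7) is analytic in $(\mu,\xi,v,f)$ and vanishes to order $4d-2$ in $\mu$. Since $\omega\delta^d=\mu^{4d-2}$, the function $\tilde{\mathcal L}$ extends analytically to $\mu=0$. In particular, the expansion holds with all derivatives.

For small $\mu$, $\tilde{\mathcal L}$ is therefore strongly convex in $v$ on the fixed ball, with an analytic minimizer of size $O(\mu)$. Its minimum $F_{\mu,f}(\xi)$ is analytic, and $F_{0,f}=f+\|\xi\|^d$.

Map $f$ to the Taylor polynomial of degree $d-1$ of $F_{\mu,f}-F_{\mu,f}(0)$. At $\mu=0$ this map is the identity. By the implicit function theorem, some $f=f_0+O(\mu)$ is mapped exactly to $f_0$. For this $f$, Taylor's theorem gives, on the whole fixed ball,

$$F_{\mu,f}(\xi)-F_{\mu,f}(0)=f_0(\xi)+(1+O(\mu))\|\xi\|^d.$$

Fix a small $\mu>0$. Since $f_0\ge0$, the only minimum is at $\xi=0$, with value $O(\mu)$. All encoders outside the fixed balls have $\tilde{\mathcal L}>1$, so this minimum is global and unique up to relabeling. Its weights and posteriors are positive. The Morse lemma with parameters [17], applied in $v$, gives the stated normal form. ∎

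## References

[1] T.-H. Huang, A. El Gamal, and H. El Gamal, "A linearly convergent Douglas-Rachford splitting solver for Markovian information-theoretic optimization problems," arXiv:2203.07527, 2022.

[2] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," *Proc. Allerton Conf.*, 1999.

[3] A. Makhdoumi, S. Salamatian, N. Fawaz, and M. Médard, "From the information bottleneck to the privacy funnel," *Proc. IEEE ITW*, 2014.

[4] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, vol. 116, 2009.

[5] J. Zhong, M. Assaad, and S. Sreekumar, "Information bottleneck under perfect privacy," arXiv:2608.11003, 2026.

[6] S. Agmon, E. Benger, O. Ordentlich, and N. Tishby, "Critical slowing down near topological transitions in rate-distortion problems," *Proc. IEEE ISIT*, 2021.

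[7] R. Bruno and U. Vaccaro, "The information bottleneck and the privacy funnel are NP-hard," arXiv:2610.22272, 2026.

[8] G. Li and T. K. Pong, "Calculus of the exponent of Kurdyka-Łojasiewicz inequality and its applications to linear convergence of first-order methods," *Found. Comput. Math.*, vol. 18, 2018.

[9] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[10] N. Slonim and Y. Weiss, "Maximum likelihood and the information bottleneck," *Proc. NIPS*, 2002.

[11] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," *Lecture Notes in Math.*, vol. 1346, 1988.

[12] Y. Shitov, "A universality theorem for nonnegative matrix factorizations," arXiv:1606.09068, 2016.

[13] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," *Proc. COLT*, 2023.

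[14] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of computing KKT solutions of quadratic programs," *Proc. STOC*, 2024.

[15] M. Schaefer and D. Štefankovič, "Fixed points, Nash equilibria, and the existential theory of the reals," *Theory Comput. Syst.*, vol. 60, 2017.

[16] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis, "How easy is local search?" *J. Comput. Syst. Sci.*, vol. 37, 1988.

[17] V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko, *Singularities of Differentiable Maps*, vol. I. Birkhäuser, 1985.

[18] A. Themelis and P. Patrinos, "Douglas-Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," *SIAM J. Optim.*, vol. 30, 2020.

[19] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

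[20] F. P. Calmon, A. Makhdoumi, and M. Médard, "Fundamental limits of perfect privacy," *Proc. IEEE ISIT*, 2015.

[21] M. Schaefer, "Realizability of graphs and linkages," in *Thirty Essays on Geometric Graph Theory*. Springer, 2013.

[22] G. Jeronimo, D. Perrucci, and E. Tsigaridas, "On the minimum of a polynomial function on a basic closed semialgebraic set and applications," *SIAM J. Optim.*, vol. 23, 2013.
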